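# Generic Global Observability of a Coasting Planar Chain of Slender Links from One End-Link IMU

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that a free-floating planar chain with passive joints can identify itself without thrust. We consider any chain of $N\ge3$ slender links that coasts without external forces and carries one noise-free inertial measurement unit on an end link of known length. For almost every initial state, an arbitrarily short record determines the chain among all slender chains with at most $N$ links. It fixes the number of links, their lengths, the joint angles, and the angular velocities, and it fixes the masses and moments of inertia up to one common factor. Examples show that this factor, the bound on the number of links, the known length, and the exclusion of a null set of states cannot be removed.

## I. INTRODUCTION

Salp-inspired robots consist of small jet-propelled units that dock into chains with passive joints. A chain assembled in the field may not know its own size or mass distribution. Its jets fire in pulses, so it spends part of its time coasting.

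Andrews and Morgansen [1] modeled such a chain and studied the local observability of its state, masses, and inertias. Their analysis uses known lengths, an inertial measurement unit (IMU) on every link, and a firing thruster on every link. They omit the Lie derivatives along the drift and suggest that including them could reduce the control required. In their simulation, the filter loses confidence between pulses. This raises a question: what can the chain learn while every thruster is off, and from how few sensors?

Momentum conservation has long been used to identify the inertia of free-flying robots [2], and the identifiable parameters of floating-base systems are characterized in [3], [4]. Those results assume known kinematics and measured joint motion. Relative orientation is observable under explicit conditions with an IMU on each segment [5], or with two IMUs on three segments whose hinge axes are not parallel [6]. The shape of a drag-dominated salp robot was estimated from one gyroscope per link in [7]. We know of no result that recovers an unknown coasting chain from a single sensor.

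The main contribution is Theorem 6. For every slender chain of $N\ge3$ links and almost every force-free motion, one IMU on an end link of known length determines the chain and its shape. Uniqueness is global among slender chains with at most $N$ links, up to the unit of mass. The parameters need not be generic, so chains of identical units are included.

The proof takes the differential-algebraic view of identifiability [8], in which first integrals are a known obstacle to identification from one experiment [9]. We expand the dynamics at large imaginary joint angles and show that a false continuation of the chain cannot be algebraic over the true motion. Using logarithmic terms and irrational exponents as obstructions is a classical idea of Kovalevskaya and Painlevé; see [10]. Chaotic motion of certain three-link chains was established by a different method in [11].

Section II gives the dynamics and Section III the measurement. Section IV introduces the notion of observability and the algebraic tools. Section V contains the analysis, Section VI examines the hypotheses, and Section VII concludes.

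## II. MULTI-LINK SYSTEM MODEL

We use the model of [1] with zero thrust and no external forces. Each link has its center of mass (CM) at its midpoint, and the joints are frictionless and have no limits. The plane is identified with $\mathbb C$, and primes denote time derivatives.

| Variable | Description |
|---|---|
| $l_k,\ m_k,\ j_k>0$ | Half-length, mass, and moment of inertia of link $k$ |
| $M$ | Total mass |
| $s_k$ | $m_1+\dots+m_{k-1}+m_k/2$ |
| $x_k=e^{\mathrm i\theta_k},\ y_k=1/x_k$ | Direction of link $k$ and its conjugate |
| $\nu_k=x_k'/x_k$ | $\mathrm i$ times the angular velocity |
| $w_k=x_{k+1}/x_k$ | Joint variable |
| $z,\ z_k$ | Free tip of link 1, and CM of link $k$ |

A link is *slender* if $j_k<m_kl_k^2$. Uniform rods are slender. Equivalently,
$$\gamma_k=\frac{j_k-m_kl_k^2}{2l_ks_k}<0 .$$
Links $2,\dots,N-1$ are called *interior*.

Let $F_k$ be the force of link $k+1$ on link $k$, with $F_0=F_N=0$. The Newton–Euler equations are $m_kz_k''=F_k-F_{k-1}$ and $j_k\theta_k''=l_k\operatorname{Im}\big(y_k(F_k+F_{k-1})\big)$. Eliminating the forces gives
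$$\gamma_k\theta_k''=\operatorname{Im}(y_k\Phi_k''),\qquad \Phi_k=z+\sum_{i<k}2l_i\Big(1-\frac{s_i}{s_k}\Big)x_i. \tag{1}$$
Thus each link is a pendulum driven by the links before it. In the CM frame,
$$z=-\sum_i q_ix_i,\qquad q_i=2l_i(1-s_i/M)>0. \tag{2}$$

With $p_i=2l_is_i$, equation (1) becomes
$$\operatorname{Im}\Big(y_k\sum_iG_{ki}x_i''\Big)=0, \tag{3}$$
where $G_{ik}=G_{ki}=p_iq_k$ for $i<k$, and $G_{kk}=p_k(q_k+\gamma_k)$. The matrix $G$ is the inertia matrix of the straight chain, so it is positive definite. Energy and angular momentum are constant multiples of
$$H=\sum_{i,k}G_{ik}\nu_i\nu_kx_iy_k,\qquad \mu=\sum_{i,k}G_{ik}(\nu_i+\nu_k)x_iy_k.$$

To absorb $\gamma_1$ and $\gamma_N$, redefine $p_N=G_{NN}/q_N$, and put $\sigma_1=G_{11}/p_1^2$ and $\sigma_k=q_k/p_k$ for $k>1$. For interior links, $\sigma_k=1/s_k-1/M$. For the end links, $G_{kk}=j_k+m_kl_k^2(1-m_k/M)$. These formulas give
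$$0<\sigma_k<\frac1{m_1+\dots+m_{k-1}}-\frac1M<\sigma_{k-1}\qquad(2\le k\le N). \tag{4}$$

Define $U=\sum_ip_ix_i''$, $V=\sum_ip_i\sigma_iy_i''$, and
$$A_k(\sigma)=\sum_{i\ge k}p_i(\sigma-\sigma_i)x_i''-\sigma U,\qquad B_k(\sigma)=\sum_{i<k}p_i(\sigma_i-\sigma)y_i''-V.$$
These are the second derivatives of $-\sigma\sum_{i<k}p_ix_i-\sum_{i\ge k}p_i\sigma_ix_i$ and of its conjugate. The dynamics are therefore
$$2\gamma_k\nu_k'=y_kA_k(\sigma_k)-x_kB_k(\sigma_k), \tag{5}$$
with the left side replaced by zero for $k=1,N$.

## III. IMU MEASUREMENT MODEL

One IMU is mounted at the CM of link 1. It reports angular velocity and acceleration in the link frame:
$$h=(\theta_1',\ y_1z_1'')\in\mathbb R\times\mathbb C. \tag{6}$$
The accelerometer model of [1] uses inertial axes and contains only the applied forces. Equation (6) includes the hinge force, which a physical accelerometer senses during coasting.

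Since $z_1=z+l_1x_1$, the record and $l_1$ determine $x_1$ and $z''$ up to one constant rotation.

## IV. NONLINEAR OBSERVABILITY

Two motions, possibly of different chains, are *indistinguishable* if their outputs agree on a time interval. By analyticity, the outputs then agree for all time. The position, heading, and CM velocity do not affect (6), so the state is taken to be $(w,\nu)$, of dimension $2N-1$.

A state is *generic* if its coordinates are algebraically independent over the field generated by $\mathrm i$ and the link parameters. That field is countable, so almost every state is generic.

For a given motion, let $\mathcal K=\mathbb C(w(t),\nu(t))$. Conservation of $H$ and $\mu$, together with positivity of the kinetic energy, bounds the transcendence degree of $\mathcal K$ over $\mathbb C(w(t))$ by $N-2$ when $N\ge2$. Its degree over $\mathbb C$ is thus at most $2N-3$, and it is zero when $N=1$. We call the motion *dense* if the degree equals $2N-3$. The functions $w_i(t)$ of a dense motion are algebraically independent.

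We also use Hahn series $\sum_nc_nw^n$. Their exponents form a well-ordered subset of $\mathbb Q^{N-1}$ under a lexicographic order. If the coefficient field is algebraically closed, so is the field of these series [12]. A series is *small* if all its exponents are lexicographically positive, and *bounded* if they are all nonnegative in that order. We write $f\asymp g$ if $f/g$ has leading exponent zero. The ring $R$ consists of the series whose exponents lie in $\mathbb Q_{\ge0}^{N-1}$. The constant term of $f$ is $f_0$.

## V. OBSERVABILITY ANALYSIS

The assumptions are as follows:

1. The chain has $N\ge3$ links, all slender.
2. No thrust or external force acts during the record.
3. The only measurement is (6), and $l_1$ is known.

### A. State Transformation

Equations (5) and the definitions of $U,V$ form a linear system for $\nu'$, $y_NU$, and $x_1V$, with coefficients polynomial in $w$. It is invertible at $w=0$. Its power series solution satisfies
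$$\begin{gathered}\nu_1'=-\nu_1^2+O(w_1),\qquad \nu_N'=\nu_N^2+O(w_{N-1}),\\ \nu_k'=O(w_{k-1})+O(w_k)\quad(1<k<N),\\ x_1V=O(w_1),\qquad y_NU=O(w_{N-1}),\end{gathered} \tag{7}$$
where $O(w_i)$ denotes a multiple of $w_i$.

Let $\Pi=w_1\cdots w_{N-1}$. Up to multiples of $w_1$ and $w_{N-1}$,
$$\Pi H=G_{1N}\nu_1\nu_N,\qquad \Pi\mu=G_{1N}(\nu_1+\nu_N).$$
For any constant $\kappa$, the equation $\mu^2=\kappa H$ of an invariant cone can therefore be solved by iteration:
$$\nu_N=-\nu_1+O(w_1)+O(w_{N-1})+O(\Pi^{1/2}).$$
Over a general $w$, this cone is a hyperplane if $\kappa=0$. Otherwise it is a nondegenerate quadric, because the total moment of inertia of the chain is not constant in $w$. In both cases it is irreducible.

Put $\tau=1/\nu_1$. Let $E_0$ be the algebraic closure of $\mathbb C(\nu_2,\dots,\nu_{N-1})$, and let $E$ be that of $E_0(\tau)$. Rational functions on the cone now become Hahn series over $E$. Let $K$ be the algebraic closure, within these series, of the rational functions that are homogeneous of degree zero in $\nu$.

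For a dense motion on the cone, the algebraic closure of $\mathcal K$ is identified with $K$ by rescaling time with a constant multiple of $H^{1/2}$. Our equations are homogeneous in time and keep their form.

Differentiation acts term by term. The derivative of $cw^n$ lies in $w^nR$, and its coefficient at $w^n$ is given by
$$D_0(cw^n)=\Big(\partial_\tau+\omega(n)-\frac{n_1+n_{N-1}}\tau\Big)c\cdot w^n,\qquad \omega(n)=\sum_{k=2}^{N-1}(n_{k-1}-n_k)\nu_k. \tag{8}$$
Note that $\omega(n)=0$ only when $w^n$ is a power of $\Pi$. Each nonzero $c\in E$ has Puiseux expansions in $\tau$, and $\partial_\tau c/c\to0$ as $\tau\to\infty$. Hence, if $g\in E$ has limit $g_\infty$ at $\tau=\infty$,
$$(D_0^2-g)(cw^n)=0,\ c\ne0\quad\Longrightarrow\quad\omega(n)^2=g_\infty. \tag{9}$$

**Theorem 1.** *Let $S\supseteq\mathbb Q_{\ge0}^{N-1}$ be an additive monoid of lexicographically nonnegative exponents. Let $\delta$ be a small solution of $\delta''=g_1+g_2e^\delta+g_3e^{-\delta}$, where the $g_i$ have exponents in $S$. Suppose the constant term $g$ of $g_2-g_3$ tends at $\tau=\infty$ to zero or to a nonreal multiple of some $\nu_k^2$. Then $\delta$ has exponents in $S$.*

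*Similarly, a bounded solution of $J'=g_1+g_2J$, with $g_1,g_2\in R$ and $g_2$ small, lies in $R$.*

*Proof.* Consider the first term whose exponent is outside $S$, taking $S=\mathbb Q_{\ge0}^{N-1}$ in the second case. Earlier terms cannot contribute to that exponent in the equation. The term is therefore annihilated by $D_0^2-g$, or by $D_0$ in the second case. By (9), its monomial must be a positive power of $\Pi$, whose exponent is in $S$. ∎

Replacing $i$ by $N+1-i$ and exchanging $x$ with $y$ preserves the form of (5), (7), and (8). We call this the *mirror symmetry*.

### B. Transmission Along the Chain

For an interior index $k$, let $\mathfrak a_k\subset R$ be the ideal of series none of whose monomials divides $x_ky_1=w_1\cdots w_{k-1}$ in $R$. Let $\mathfrak b_k$ be its mirror image, defined by $x_Ny_k$. Both ideals are stable under differentiation.

**Theorem 2.** *Let $J\in R$, and take congruences modulo $\mathfrak a_k$.*

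*(a) Let $\eta\in\mathbb C$ be zero or nonreal, and let $a_i\in E_0$ be independent of $\nu_2,\dots,\nu_{k-1}$. If $J_0=0$ and*
$$J'+\eta\nu_kJ\equiv\sum_{i<k}a_ix_ky_i'',$$
*then every $a_i$ is zero.*

*(b) If $J'\equiv0$, then $J\equiv J_0$, and $J_0$ is independent of $\tau,\nu_2,\dots,\nu_k$.*

*The mirror statements hold modulo $\mathfrak b_k$.*

*Proof.* (a) Put $\lambda=(1+\eta)\nu_k$ and $Y_i=x_ky_i''$. Write $f\sim g$ if $f-g\equiv P'+\eta\nu_kP$ for some $P\in w_{k-1}R$. Every $w_i^2$ lies in $\mathfrak a_k$. By (7), functions of $\nu_{i+1},\dots,\nu_{N-1}$ thus behave as constants on multiples of $x_ky_i$.

Taking $P=x_ky_i'-\lambda x_ky_i$ gives $Y_i\sim\lambda^2x_ky_i$. For $1<i<k$, taking $P=x_ky_i/(\lambda-\nu_i)$ and using (5) gives
$$x_ky_i\sim-\frac{x_ky_i\nu_i'}{(\lambda-\nu_i)^2}\equiv\frac{\sum_{j<i}p_j(\sigma_j-\sigma_i)Y_j}{2\gamma_i(\lambda-\nu_i)^2}.$$
Consequently $Y_i\sim\rho_i\lambda^2x_ky_1$, where
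$$\rho_1=1,\qquad \rho_i=\frac{\lambda^2}{2\gamma_i(\lambda-\nu_i)^2}\sum_{j<i}p_j(\sigma_j-\sigma_i)\rho_j.$$
By (4) and induction, each $\rho_i$ with $i>1$ depends on $\nu_i$ but not on $\nu_{i+1},\dots,\nu_{k-1}$. If some $a_i\neq0$, it follows that $C=\lambda^2\sum a_i\rho_i\ne0$.

After modifying $J$, we then have $J'+\eta\nu_kJ\equiv Cx_ky_1$ with $J_0=0$. Every nonconstant proper divisor $w^n$ of $x_ky_1$ has $\omega(n)+\eta\nu_k\ne0$. The first such term of $J$ could not cancel, so there is none. Thus $J\equiv cx_ky_1$, and (8) gives
$$\partial_\tau(ce^{\lambda\tau}/\tau)=Ce^{\lambda\tau}/\tau.$$
This is impossible at $\tau=0$, since the derivative of a Puiseux series has no $\tau^{-1}$ term.

(b) The constant term of the congruence gives $J_0\in E_0$. Suppose $i\le k$ is the least index with $\partial J_0/\partial\nu_i\ne0$. Modulo $\mathfrak a_i$,
$$(J-J_0)'\equiv\frac{\partial J_0/\partial\nu_i}{2\gamma_i}\sum_{j<i}p_j(\sigma_j-\sigma_i)x_iy_j'',$$
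which contradicts (a). Hence there is no such index, and $J_0'\in\mathfrak a_k$. The first term of $J-J_0$ outside $\mathfrak a_k$ would then be annihilated by $D_0$. This cannot happen, because no positive power of $\Pi$ divides $x_ky_1$. ∎

### C. Generic Coasting Motions

**Theorem 3.** *If $J\in K$ and $J'=0$, then $J\in\mathbb C$. No nonzero $\xi\in K$ satisfies $\xi'=\nu_1\xi$. In particular, $x_1(t)$ is transcendental over $\mathcal K$ for every dense motion.*

*Proof.* Order the variables with $w_1$ most significant. Suppose $0\ne J\in K$ and $J'=gJ$ with $g\in w_{N-1}R$. By (8), the leading monomial of $J$ is some $\Pi^r$. Theorem 1 gives $H^rJ\in R$. By Theorem 2(b) with $k=N-1$, its constant term is a nonzero complex number. That term is also homogeneous of degree $2r$, so $r=0$. When $g=0$, applying this conclusion to $J-J_0$ proves the first assertion.

Suppose $\xi$ exists. Put $\alpha=\sum p_ix_i'$ and $J=H^{-1/2}\xi y_1\alpha\in K$. Then $J'=gJ$ with $g=U/\alpha$. By (5) for $k=N$, we have $g\in\Pi w_{N-1}R$, with leading coefficient $C\tau\nu_{N-1}^2$ for a constant $C\ne0$. By the first paragraph, $\Lambda=\log(J/J_0)$ is a small series of degree zero with $\Lambda'=g$.

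If the leading monomial of $\Lambda$ precedes $\Pi w_{N-1}$, it is $\Pi^r$ with $0<r\le1$. Theorems 1 and 2(b), applied to $H^r\Lambda$, again force $r=0$. The leading term is therefore $c\,\Pi w_{N-1}$, and
$$\partial_\tau\big(c\,\tau^{-3}e^{-\nu_{N-1}\tau}\big)=C\nu_{N-1}^2\tau^{-2}e^{-\nu_{N-1}\tau}.$$
The right side has a nonzero residue at $\tau=0$, a contradiction. ∎

**Theorem 4.** *A motion with generic initial state is dense. Its field $\mathcal K$ is algebraic over the field generated over $\mathbb C$ by the three real output channels and their derivatives.*

*Proof.* By Theorem 3, a rational first integral of degree zero is constant on the general cone $\mu^2=\kappa H$. Every homogeneous rational first integral is therefore algebraic over $\mathbb C(H,\mu)$.

Choose $2N-3$ state coordinates that are algebraically independent over $\mathbb C(H,\mu)$. Suppose they satisfy a polynomial relation along the motion. The Wronskian of its monomials vanishes at the generic initial state, and hence identically. A minimal subfamily with zero Wronskian satisfies a linear relation whose coefficients are first integrals. These coefficients are ratios of minors, so they are homogeneous. This contradicts the choice of coordinates and proves density.

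Next, linearize about the straight spin $\theta_i=t$. Equation (3) gives
$$(G\varphi'')_k=\sum_iG_{ki}(\varphi_i-\varphi_k).$$
The right side is minus a graph Laplacian with positive weights, so solutions grow at most linearly.

Suppose the linearized output vanishes. After a constant rotation, $\varphi_1=0$ and the variation of $z''$ is zero. If $k$ is the first index with $\varphi_k\not\equiv0$, then (1) gives $\gamma_k\varphi_k''=-T_k\varphi_k$, where $T_k=e^{-\mathrm it}\Phi_k''>0$. Since $\gamma_k<0$, this solution grows exponentially in one time direction, a contradiction.

The linearization is thus observable, and the output derivatives have rank $2N-1$. Every state coordinate is consequently algebraic over them. The leading coefficients of these algebraic relations do not vanish at a generic state. ∎

### D. Recovery of the Next Link

Fix a motion with generic initial state. Consider an indistinguishable motion of a slender chain with $\tilde N\le N$ links and $\tilde l_1=l_1$. Rescale its masses and inertias so that $\tilde m_1=m_1$, and rotate it so that $\tilde x_1=x_1$.

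By Theorem 4, the common output generates a field of transcendence degree $2N-3$. Hence $\tilde N=N$, both motions are dense, and their fields have the same algebraic closure.

In the two CM frames, $\tilde z-z$ is bounded and has zero second derivative, so it is constant. A nonzero constant would make $x_1$ algebraic over $\mathcal K$, contrary to Theorem 3. Therefore
$$\sum_i\tilde q_i\tilde x_i=\sum_iq_ix_i. \tag{10}$$
These facts are symmetric in the two chains, and genericity will not be used again.

**Theorem 5.** *Let $k$ be interior. Suppose that $\tilde x_i=x_i$ and $\tilde m_i=m_i$ for $i<k$, and that $\tilde l_i=l_i$ for $i<k-1$. Then $\tilde l_{k-1}=l_{k-1}$, and one of the following holds:*

1. *$\tilde x_k=x_k$ and $\tilde m_k=m_k$;*
2. *$k=2$ and $\tilde x_2=-x_1$;*
3. *$k=N-1$ and $\tilde x_{N-1}=-x_N$.*

*Proof.* Exchange the chains if necessary so that $\ell=\tilde l_{k-1}/l_{k-1}\le1$. Put
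$$u=\tilde x_k,\quad \gamma=\tilde\gamma_k<0,\quad \sigma=1/\tilde s_k-1/M,\quad \beta=p_{k-1}(\sigma_{k-1}-\sigma).$$
By (4), $\beta>0$. We have $uy_1\in K$, and (1) for the second chain reads
$$2\gamma(\log u)''=A/u-Bu, \tag{11}$$
where
$$A=A_k(\sigma)+(\ell-1)\beta x_{k-1}'',\qquad B=B_k(\sigma)+(\ell-1)\beta y_{k-1}''.$$
The left side of (11) is bounded.

When $\ell=1$ and $\sigma=\sigma_k$, equation (11) keeps its form if the chain is numbered from the other end, because $s_k\Phi_k$ is unchanged by that renumbering. For $N\ge4$ the argument uses only (11) and $uy_1\in K$, so in this case we may assume $k\ge3$. Order the variables with $w_{k-1}$ least significant and $w_k$ next.

**1) The preceding length.** Suppose $\ell<1$. Then $m=k-1$ is interior. The series $y_mA$ and $x_mB$ have constant terms $(\ell-1)\beta\nu_m^2$ and $\ell\beta\nu_m^2$. Thus $u\asymp x_m$, and the constant term $f$ of $uy_m$ satisfies
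$$2\gamma\,\partial_\tau^2\log f=\beta\nu_m^2\big((\ell-1)/f-\ell f\big).$$
As $\tau\to\infty$, $f$ tends to a number $c$ with $c^2=(\ell-1)/\ell<0$. A leading correction $\tau^r$ would have order $\tau^r$ on the right and $\tau^{r-2}$ on the left. Hence $f=c$.

Write $u=cx_me^\delta$ and $g=\ell\beta c$, which is nonzero and imaginary. Theorem 1 gives $\delta\in R$. Modulo $\mathfrak b_m$, the forcing in the equation for $\delta$ is divisible by $w_m$. By (9), so is $\delta$. Therefore
$$2\gamma\delta''+2g\nu_m^2\delta\equiv\sum_{i>m}p_i\Big[\frac{(g-\gamma)(\sigma_m-\sigma_i)}{\gamma_m}+\frac{\sigma-\sigma_i}c\Big]y_mx_i''.$$
Apply the mirror of Theorem 2(a) to $\delta'-\eta\nu_m\delta$, with $\eta^2=-g/\gamma$. Every bracket must vanish. The bracket is affine in $\sigma_i$ and vanishes at the distinct values $\sigma_k,\sigma_{k+1}$, so it also vanishes at $\sigma_m$. This gives $\sigma=\sigma_m$, contrary to $\beta>0$. Hence $\ell=1$.

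**2) The possible sizes of $u$.** Let $k^*=k$ if $\sigma\ne\sigma_k$, and $k^*=k+1$ otherwise. Then $y_{k^*}A$ and $x_{k-1}B$ are units of $R$. The series $a=A/u$ and $b=Bu$ have small product and bounded difference, so both are bounded. There are three possibilities: $u\asymp x_{k-1}$, $u\asymp x_{k^*}$, or both $a$ and $b$ are small. Steps 3 and 4 treat the first two.

**3) $u\asymp x_m$ with $m\in\{k-1,k^*\}$ interior.** By mirror symmetry, take $m=k-1$. The series $\zeta=-b/(2\gamma)$ satisfies
$$(\log\zeta)''=\zeta+(\log B)''+\epsilon/\zeta,\qquad \epsilon=-AB/(4\gamma^2).$$
Its constant term solves $\partial_\tau^2\log\zeta_0=\zeta_0$. The first integral $(\partial_\tau\log\zeta_0)^2-2\zeta_0$ vanishes at $\tau=\infty$, so
$$\zeta_0=2/(\tau-\tau_0)^2,\qquad\tau_0\in E_0. \tag{12}$$
Theorem 1 gives $\zeta\in R$.

Assume $N\ge4$. Link $m$ has an interior neighbor; let $\nu_*$ be its rate and $w_*$ the joint variable between them. Work modulo all monomials that do not divide $w_*$. Then $w_*'\equiv\lambda w_*$ with $\lambda=\pm(\nu_*-\nu_m)$, and
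$$\nu_m'\equiv d\nu_*^2w_*,\qquad x_mB\equiv\beta(\nu_m^2-\nu_m'+d_*\nu_*^2w_*),$$
for real constants $d\ne0$ and $d_*$. Differentiation gives $(\log B)''\equiv Cw_*$, with
$$C=(\nu_*/\nu_m)^2\big[d_*\lambda^2-d(\nu_m-\lambda)^2\big]\ne0.$$

Since $\tau'\equiv1$ and $\lambda\neq0$, we can choose $\tau_1\in E_0$ so that $T=\tau-\tau_0+\tau_1w_*$ satisfies $T'\equiv1$. Write $\zeta=2T^{-2}e^\delta$. We have $\epsilon\equiv\epsilon_1w_*$ with $\epsilon_1\in E_0$, and (9) gives $\delta\equiv\delta_1w_*$. With $s=\tau-\tau_0$, the Puiseux series $\psi=\delta_1e^{\lambda s}$ solves
$$\partial_s^2\psi-2\psi/s^2=(C+\epsilon_1s^2/2)e^{\lambda s}.$$
The coefficient of $s^0$ is zero on the left and $C$ on the right. This case is thus impossible for $N\ge4$.

**4) $u\asymp x_1$ with $k=2$, or $u\asymp x_N$ with $k^*=N$.** Consider the first case. Equation (5) for link 1 gives $y_1A-x_1B=2\beta\nu_1'$. Put $c=\gamma/\beta<0$ and $u=cfx_1$. Then (11) becomes
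$$(\log f)''-\nu_1'(f-1)=\frac{y_1A}{2\gamma}\Big(\frac1{cf}-cf\Big). \tag{13}$$
The constant term satisfies $\tau^2\partial_\tau^2\log f_0=1-f_0$. If $f_0$ has order $\tau^r$ at $\tau=0$, the left side tends to $-r$. This forces $r=0$ and $f_0\to1$. A leading correction $\tau^r$ would require
$$r^2-r+1=0, \tag{14}$$
which has no rational root. Thus $f_0=1$. For the same reason, $D_0^2+\tau^{-2}$ annihilates no nonzero term. The left side of (13) therefore has the same leading monomial as $f-1$.

If $c=-1$, the right side is a small multiple of $f-1$. Hence $f=1$, which is alternative 2.

Otherwise $f-1\asymp x_{k^*}y_1$. Suppose $k^*<N$, and write the leading coefficient as $\tau\psi$. Then
$$(\partial_\tau+\nu_{k^*})^2\psi+\psi/\tau^2=C/\tau,\qquad 0\ne C\in E_0.$$
Averaging over conjugates gives a solution in $E_0(\tau)$. Its only possible finite pole is $\tau=0$, so it is a Laurent polynomial. Its highest power must be $\tau^{-1}$ and its lowest must be $\tau$, a contradiction.

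The second case is the mirror image, with $p_N(\sigma-\sigma_N)>0$ in place of $\beta$, and it gives alternative 3. In either case, the only possibility still open is $N=3$ with $f-1\asymp w_1w_2$.

**5) Both $a$ and $b$ are small.** By the choice of order, $uy_{k-1}\asymp w_{k-1}^{r_1}w_k^{r_2}$. Since $(u'/u)'$ is small, the constant term of $u'/u$ is independent of $\tau$. Evaluating at $\tau=\infty$ gives
$$(1-r_1)\nu_{k-1}+(r_1-r_2)\nu_k+r_2\nu_{k+1}, \tag{15}$$
with $\nu_1$ and $\nu_N$ deleted. By Theorem 1, $u$ divided by its leading term has exponents in the monoid generated by $\mathbb Q_{\ge0}^{N-1}$ and the leading exponents of $a,b$.

If $\sigma\ne\sigma_k$, then $r_2=0$ and $0<r_1<1$. Thus $u'/u\in R$ and $a,b\in\mathfrak b_k$. The mirror of Theorem 2(b) says that (15) is independent of $\nu_k$, a contradiction. Hence $\sigma=\sigma_k$, which means $\tilde m_k=m_k$.

Now let $N\ge4$, so that $k\ge3$. We have $0\le r_2\le1$, and every term of $a,b$ that is free of $w_k$ contains a positive power of $w_{k-1}$. Delete from $u'/u$ all terms containing $w_k$. The result lies in $R$, and its derivative lies in $\mathfrak a_{k-1}$. Theorem 2(b) gives $r_1=1$, and smallness of $a$ then gives $r_2<1$.

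If $r_2>0$, then $a,b\in\mathfrak a_k$, and Theorem 2(b) gives $r_2=r_1$, a contradiction. Thus $u=fx_k$ with $f$ a unit of $R$.

**6) The constant term of $f$.** We now have
$$2\gamma\big(\nu_k'+(f'/f)'\big)=y_kA/f-x_kBf,\qquad 2\gamma_k\nu_k'=y_kA-x_kB. \tag{16}$$
The constant term gives $\partial_\tau^2\log f_0=0$, so $f_0\in E_0$. If $k\ge3$, apply Theorem 2(b) modulo $\mathfrak a_{k-1}$, first to $f'/f$ and then to $f$. It shows that $f-f_0\in\mathfrak a_{k-1}$ and that $f_0$ is independent of $\nu_2,\dots,\nu_{k-1}$.

Since $x_kB\in w_{k-1}R$, it follows, and holds directly when $k=2$, that
$$(f'/f)'\equiv(\gamma_kf_0/\gamma-1)\nu_k'\pmod{\mathfrak a_k}.$$
Theorem 2(a) gives $\gamma=\gamma_kf_0$. Its mirror gives $\gamma=\gamma_k/f_0$. Both $\gamma$ and $\gamma_k$ are negative, so $f_0=1$ and $\gamma=\gamma_k$.

**7) The remainder.** Suppose $\delta=f-1\ne0$, and let $\chi=\delta'/\delta$. By (16),
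$$\chi'+\chi^2=-\frac{y_kA+x_kB}{2\gamma_k}+(\text{bounded})\cdot\delta.$$
The right side is small, so (9) gives $\delta\asymp\Pi^r$ with $r>0$.

Let $N\ge4$. Pass to residues for the valuation given by all variables except $w_{k-1}$. The leading coefficient $\psi$ of $\delta$ for this valuation is algebraic over $\mathbb C(\nu_1,\dots,\nu_{N-1},w_{k-1})$, because $\delta\in K$. The residue $\bar\chi$ is $\psi'/\psi$ plus a rational linear combination of the $\nu_i$, and it satisfies
$$\bar\chi'+\bar\chi^2=\nu_k'.$$
The reduced dynamics are $\nu_N=-\nu_1$, $\nu_1'=-\nu_1^2$, and
$$2\gamma_{k-1}\nu_{k-1}'=d_1w_{k-1}(\nu_k'+\nu_k^2),\qquad 2\gamma_k\nu_k'=d_2w_{k-1}(\nu_{k-1}'-\nu_{k-1}^2),$$
with $d_1,d_2>0$ and the other interior rates constant.

Expand $\psi$ at $w_{k-1}=\infty$. In this limit, $\nu_k'=-\nu_k^2$ and $\nu_{k-1}'=\nu_{k-1}^2$. Then expand its leading coefficient at $\nu_k=\infty$. The limit of $\bar\chi$ has the form $r\nu_k+o(\nu_k)$ for some rational $r$. The Riccati equation forces (14), a contradiction. Hence $u=x_k$, which is alternative 1.

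**8) The remaining cases for $N=3$.** Put $Z=(q_1-\tilde q_1)x_1+q_2x_2+q_3x_3$, and let $Z^*$ be the same combination of the $y_i$. Equation (10) and its conjugate give
$$\tilde q_2u+\tilde q_3\tilde x_3=Z,\qquad \tilde q_2/u+\tilde q_3/\tilde x_3=Z^*.$$
Thus $uy_1$ is algebraic over $\mathbb C(w_1,w_2)$, and its series has complex coefficients. This excludes (12) and completes Step 3.

The product $ZZ^*$ is unbounded. Multiplying the two equations shows that either $u=Z/\tilde q_2$ or $1/u=Z^*/\tilde q_2$, with relative error of order $1/(ZZ^*)$.

If $\tilde q_1\ne q_1$, that error has order $w_1w_2$. We are then in Step 4 with $f-1\asymp w_1$ or $w_2$, which is not the possibility left open there.

If $\tilde q_1=q_1$, then $uy_2$ is a series in $w_2$ alone, and $u\asymp x_2$ or $x_3$. The open possibility in Step 4 is again excluded. In Step 5 we must have $u\asymp x_2$, so Step 6 applies. The remainder in Step 7 cannot have order $\Pi^r$, so it vanishes. ∎

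### E. Global Observability

The main result follows by repeating Theorem 5 along the chain.

**Theorem 6.** *Consider any slender chain with $N\ge3$ links, coasting from a generic state; almost every state is generic. Suppose a coasting slender chain with $\tilde N\le N$ links and $\tilde l_1=l_1$, started from any state, produces the same measurement (6) on a time interval. Then $\tilde N=N$, and there are constants $c>0$ and $\vartheta$ such that, for all $k$ and $t$,*
$$\tilde l_k=l_k,\qquad \tilde m_k=cm_k,\qquad \tilde j_k=cj_k,\qquad \tilde\theta_k(t)=\theta_k(t)+\vartheta\pmod{2\pi}.$$

*Proof.* Normalize as in Section V-D, where $\tilde N=N$ was shown. The joint variables of each motion are algebraically independent. This excludes alternative 2 of Theorem 5. It also shows that a real linear combination of the $x_i$ with at least two nonzero coefficients cannot have constant modulus.

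Under alternative 3, equation (10) would give
$$\tilde q_N\tilde x_N=\sum_{i\le N-2}(q_i-\tilde q_i)x_i+q_{N-1}x_{N-1}+(q_N+\tilde q_{N-1})x_N,$$
which is such a combination. Alternative 1 therefore holds at every step. By induction, $\tilde x_i=x_i$ and $\tilde m_i=m_i$ for all $i<N$.

Equation (10) now reads
$$\tilde q_N\tilde x_N=q_Nx_N+\sum_{i<N}(q_i-\tilde q_i)x_i.$$
Constancy of the modulus gives $\tilde q_i=q_i$ for every $i$, and $\tilde x_N=x_N$. By (2), $\tilde q_1=q_1$ implies $\tilde M=M$. Hence $\tilde m_N=m_N$, and all lengths agree.

Finally, (1) gives $(\tilde\gamma_k-\gamma_k)\theta_k''=0$. By (5) and (7), no $\nu_k'$ is the zero series, so all inertias agree. ∎

One known mass, such as that of the sensor unit, fixes $c$. The theorem also applies between thruster pulses. For a fixed piecewise continuous thrust history, the map from the initial state to the state at cutoff is a diffeomorphism. Almost every initial state thus leads to a generic coast, and the earlier thrust need not be known.

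## VI. UNOBSERVABLE CASES

The following examples account for four restrictions in Theorem 6.

**Mass scale.** Multiplying all masses and inertias by one constant leaves (1), (2), and (6) unchanged.

**Exceptional states.** A straight chain spinning rigidly has an output that does not depend on any $j_k$. Some states must therefore be excluded.

**Number of links.** Lay an identical copy on top of the chain, join the two far tips, and give both copies the same motion. The new hinge carries no force. Since the model allows overlap, this is a free motion of a slender $2N$-link chain with the same output. The bound $\tilde N\le N$ is unnecessary when both initial states are generic, because the theorem can then be applied to the chain with more links.

**Length of the first link.** With $p_i=2l_is_i$, the dynamics (3) and the output depend on the $3N$ parameters only through the $3N-1$ numbers
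$$p_1,\dots,p_{N-1},\quad q_2,\dots,q_N,\quad G_{11},\dots,G_{NN},\quad q_1-l_1.$$
By the constant rank theorem, almost every chain lies on a curve of chains with identical outputs. These are not mass rescalings, which would change $p_1$. Knowledge of $l_1$ removes this ambiguity.

## VII. CONCLUSIONS

For a force-free planar chain of $N\ge3$ slender links, almost every coasting motion is informative enough for global identification among slender chains with at most $N$ links. One IMU on an end link of known length determines the geometry, shape, angular velocities, and inertial parameters, up to the unit of mass.

This is a uniqueness theorem for exact data. It gives neither an estimator nor a bound on sensitivity to noise. Describing the exceptional motions and extending the result to chains with drag or added mass remain open.
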